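\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\resultlead}[1]{\par\smallskip\noindent\emph{#1.}\enspace}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fg}{\mathfrak g}
\newcommand{\gl}{\mathfrak{gl}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\st}{st}

\title{\bfseries Universality of repeated bilinear rigid motions:\\
image reachability and the checkerboard obstruction}
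\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What can many small rigid motions do to a digital image when their exact
composition is the identity? For bilinear resampling with border padding,
the first-order answer is a blur. We show that the exact answer is almost
anything. Up to brightness and contrast, every nonconstant image with $N$
pixels can be turned into any nonconstant picture prescribed on all pixels
but one. The accumulated displacement can be kept below $\varepsilon$
pixels at all times and the sum of the absolute rotation angles below
$\delta$, using $(N/\varepsilon)^{O(1)}\log(2/\delta)$ steps. A single
sequence can even send $N-3$ independent images to $N-3$ independent
targets. Both the exceptional pixel and the number $N-3$ are optimal,
because small rigid motions never create a checkerboard. The nonconstant
pictures that cannot be reached in full from every nonconstant image form
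two opposite convex cones. Consequently, only constant classifiers are
exactly invariant to implemented motions, and iterated random augmentation
with standardization almost surely approaches every picture outside the
two cones. The results hold in exact arithmetic and are not a practical
attack.
\end{abstract}

\section{Introduction}

Tangent models regard the rotated and translated copies of an image as a
three-dimensional orbit on which the label is constant \cite{simard2000}.
Implemented motions involve resampling, and they do not form a group.
Bounja and Sakat \cite{bounja2026} showed that, for bilinear resampling,
the response to a joint rotation and translation can differ at first order
from the sum of the separate responses. That sum is also the first-order
response obtained by applying the motions one after another
(Section~\ref{sec:chains}). Their defect therefore shows that composition
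leaves the three-parameter family immediately. We ask how far composition
can go: what is the true orbit of an image under implemented rigid motions?

We answer this question for the sampler used in \cite{bounja2026}. Let
$T_\phi$ be the resampling matrix of a rigid motion $\phi$. Fix a pixel
$p_*$, a nonconstant image $x$, and a nonconstant target $y$ on the other
pixels. We construct arbitrarily small motions, a gain $c>0$ and an offset
$b$ such that
\begin{equation}
\phi_1\circ\cdots\circ\phi_L=\mathrm{id},\qquad
(T_{\phi_L}\cdots T_{\phi_1}x)_p=c\,y_p+b\quad\text{for all }p\ne p_*.
\label{eq:intro}
\end{equation}
The length $L$ is polynomial in the number of pixels, uniformly in $x$ and
$y$ (Theorem~\ref{thm:main}). The mechanism has two parts. A tiny rotation,
resampled jointly with a translation, leaks signal between frequencies.
Horizontal and vertical back-and-forth translations damp the frequencies in
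different orders, so one of them can make the leaked signal dominant. Only
two frequencies keep their place in both orders: the constant and the
checkerboard.

These two exceptions are real. The first accounts for the offset $b$. The
second gives a sign obstruction valid for every small rigid motion
(Theorem~\ref{thm:checker}), so the pixel $p_*$ cannot be restored in
\eqref{eq:intro}. We then characterize the targets reachable on the whole
grid (Theorem~\ref{thm:frame}) and draw consequences for classifier
decisions.

\section{Relation to prior work}

\emph{Composition and sampling.}
Repeated rotation is a classical test of interpolation quality
\cite{unser1995}. Numerical diffusion prevents interpolated translations
from forming a group \cite{rim2018}, and Shocher \cite{shocher2026}
constructs band-limited operators that do compose. Closest to our question,
Fischer, Baader and Vechev \cite{fischer2020} bound the error made in
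composing two implemented transformations, and \cite{bounja2026} computes
the first-order assembly defect. These works measure, bound or remove the
discrepancy. We know of no earlier description of the images that its
accumulation can produce.

\emph{Positivity and controllability.}
Subpixel translations of a one-dimensional signal are totally nonnegative
matrices, so they never increase its number of sign changes
\cite{karlin1968,lindeberg1990}. In two dimensions, smoothing can create
extrema \cite{lifshitz1990}. Our construction uses three ideas from control
theory: raising the rank of an endpoint map by concatenation
\cite{sussmann1972,jakubczyk1990}, extracting elementary matrices by
diagonal conjugation \cite{jurdjevic1981,gauthier1982}, and relating an
open semigroup to a group of permutations \cite{sanmartin1995}. Ye and Lim
\cite{yelim2016} use a rank computation to factor arbitrary complex
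matrices into unrestricted Toeplitz matrices. Our factors are stochastic,
close to the identity, and depend on three parameters. Their inverses are
not available.

\emph{Geometric attacks.}
Spatial attacks search for one motion that changes a decision
\cite{engstrom2019}. Image-scaling attacks produce a chosen picture by
editing the input of a fixed resampler \cite{xiao2019}. Here the input is
arbitrary and only the motions are chosen.

\section{Chains of implemented motions}
\label{sec:chains}

Let $\Omega=\{0,\dots,n-1\}\times\{0,\dots,m-1\}$ with $n,m\ge2$, and put
$N=nm$. Images are elements of $\R^\Omega=\R^n\otimes\R^m$. Let
$B_{\widetilde x}$ be the bilinear interpolant of $x$, extended by
replicating its border. For a rigid motion $\phi(p)=R_\theta p+v$, with
$|\theta|\le\pi$, set $(T_\phi x)_p=B_{\widetilde x}(\phi(p))$ and
$h(p)=\phi(p)-p$.

Fix $0<\varepsilon\le1/4$. A \emph{step} is a rigid motion with
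$\|h(p)\|_\infty<\varepsilon$ for all $p\in\Omega$, and $\cU$ is the set of
steps. A \emph{chain} is a finite sequence of steps $\phi_1,\dots,\phi_L$.
Its matrix, net motion and total angle are
\[
W=T_{\phi_L}\cdots T_{\phi_1},\qquad
\phi_1\circ\cdots\circ\phi_L,\qquad
\Theta=\sum_j|\theta_j|.
\]
We usually denote a chain by its matrix. A \emph{loop} is a chain whose net
motion is the identity. A \emph{jitter} is a loop for which every partial
composition $\phi_1\circ\cdots\circ\phi_j$ is also a step. Products of
jitters are jitters.

We write $\poly$ for $(N/\varepsilon)^C$, where the absolute constant $C$
may change between occurrences. Unmarked norms and condition numbers are
Euclidean, $E_{ij}$ denotes a matrix unit, $(-1)^p=(-1)^{p_1+p_2}$, and
$\osc x=\max x-\min x$.

On $\R^n$, and likewise on $\R^m$, define
\[
(S_+f)_i=f_{\min(i+1,n-1)},\qquad (S_-f)_i=f_{\max(i-1,0)},\qquad
A_\pm=S_\pm-I .
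\]
Translation by $t$, with $|t|<1$, has matrix $P_t=I+|t|A_\pm$, where $\pm$
is the sign of $t$. For every step,
\begin{equation}
(T_\phi x)_p=\bigl((P_{h_1(p)}\otimes P_{h_2(p)})x\bigr)_p .
\label{eq:sampler}
\end{equation}
Thus $T_\phi$ is row-stochastic, with diagonal entries at least $9/16$.
Diagonal dominance gives, for a chain of length $L$,
\begin{equation}
W\one=\one,\qquad \|W^{-1}\|_\infty\le8^L,\qquad \cond W\le N8^L .
\label{eq:inverse}
\end{equation}
Comparing $h$ at adjacent pixels shows that steps satisfy $\cos\theta>1/2$.
If $o$ is the center of the grid, then
\[
\max_p|h_1(p)|=|h_1(o)|+\tfrac{n-1}2(1-\cos\theta)+\tfrac{m-1}2|\sin\theta|,
\]
and similarly for $h_2$. Shrinking $h(o)$ and $\theta$ therefore joins any
step to the identity inside $\cU$. Hence the matrices of chains form a
path-connected set.

Consider a fixed number of steps with parameters $sU_1,\dots,sU_L$. Summing
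the expansion in \cite[Proposition~2]{bounja2026} gives, for a margin
gradient $g$,
\[
g^\top(Wx-x)=s\sum_j\{\ell^\top U_j+H(U_j)\}+O(s^2).
\]
Here $H$ is the projection onto $g$ of nonnegatively weighted second
differences of $x$. If the $U_j$ are the coordinate components of one
vector, the right side is the axiswise surrogate of that paper. If
$\sum_jU_j=0$, the linear terms cancel and only a blur remains. This
expansion does not describe long chains, which we treat next.

\section{Universal bilinear jitters}

\subsection{One-dimensional translations}

For $0<|t|<\varepsilon$, let
$Q_t=\dot P_tP_t^{-1}=\pm A_\pm(I+|t|A_\pm)^{-1}$. Let $\mathfrak q_n$ be
the span of the differences $Q_t-Q_{t'}$. Put
$\fg_n=\{Z\in\gl_n:Z\one=0\}$ and $M=\diag(0,\dots,n-1)$.

\begin{proposition}[Subspaces invariant under translation]
\label{prop:oned}
Let $\mathfrak m\subset\gl_n$ be a subspace invariant under conjugation by
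$P_t$ for all $|t|<\varepsilon$. If $\mathfrak q_n\subset\mathfrak m$, then
$\fg_n\subset\mathfrak m$. If $I,M\in\mathfrak m$, then
$\mathfrak m=\gl_n$.
\end{proposition}

\begin{proof}
We first show that the Lie algebra $\mathfrak l$ generated by
$\mathfrak q_n$ is $\fg_n$. The Taylor coefficients of $Q_t$ on either side
of $0$ give $A_\pm^k\in\mathfrak q_n$ for $k\ge2$. Since $S_\pm^{n-1}$ takes
values in $\R\one$, we have $A_\pm(I+A_\pm)^{n-1}=0$, which adds the case
$k=1$. Hence $S_\pm^k-I\in\mathfrak q_n$ for all $k\ge1$.

Use the differences $f_i-f_{i-1}$, $1\le i\le d=n-1$, as coordinates on
$\R^n/\R\one$. Then $S_+$ and $S_-$ act as $Y=\sum_iE_{i,i+1}$ and
$Y^\top$. As $Y^d=0$, the image of $\mathfrak l$ in $\gl_d$ contains $I$
and all powers of $Y$ and $Y^\top$, including $E_{1d}$ and $E_{d1}$. For
$1\le j\le d-2$,
\[
\bigl[[E_{1d},E_{d1}],Y^j\bigr]=E_{1,1+j}+E_{d-j,d},\qquad
\bigl[E_{1d},(Y^\top)^{d-1-j}\bigr]=E_{1,1+j}-E_{d-j,d}.
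\]
So the image contains every $E_{1i}$ with $i\ge2$ and, by transposition,
every $E_{i1}$. Together with $I$, these generate $\gl_d$.

The kernel of $\fg_n\to\gl_d$ consists of the matrices $\one w^\top$ with
$w^\top\one=0$. The algebra $\mathfrak l$ contains a nonzero one, namely
$S_+^{n-1}-S_-^{n-1}$. Its brackets $[\one w^\top,Z]=\one w^\top Z$ with
$Z\in\mathfrak l$ fill the kernel, because $\mathfrak l$ maps onto $\gl_d$.
Thus $\mathfrak l=\fg_n$.

Differentiating conjugation by $P_{t'}P_t^{-1}$ at $t'=t$ gives
$[Q_t,\mathfrak m]\subset\mathfrak m$. Hence
$[\fg_n,\mathfrak m]\subset\mathfrak m$, and the first assertion follows.

For the second, take a basis indexed by $0,\dots,n-1$ whose first vector is
$\one$. Then $\fg_n$ is spanned by the $E_{ij}$ with $j\ge1$, and
$\fg_n+\R I$ contains all diagonal matrices. These act on the off-diagonal
$E_{ij}$ with distinct nonzero weights. So such an $E_{ij}$ lies in
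$\mathfrak m$ as soon as some element of $\mathfrak m$ has a nonzero
$(i,j)$ entry. Since $M\one\notin\R\one$, some $E_{i0}$ with $i\ge1$ lies in
$\mathfrak m$. For $j,k\ge1$,
\[
[E_{ji},E_{i0}]=E_{j0},\qquad
[E_{0k},E_{j0}]=\delta_{jk}E_{00}-E_{jk},\qquad
[E_{0k},E_{00}-E_{kk}]=-2E_{0k}.
\]
These matrices and $I$ span $\gl_n$.
\end{proof}

\subsection{Simultaneous rotation and translation}

Call a translation $(t_1,t_2)$ \emph{oblique} if
$0<|t_1|,|t_2|<\varepsilon$. Near such a translation no component of $h(p)$
changes sign: the motion lies off all the ridges of \cite{bounja2026}. By
\eqref{eq:sampler}, $T_\phi$ is smooth there, so the angle can be varied in
both directions. These variations produce every perturbation that preserves
constants.

\begin{proposition}[A jitter of full rank]
\label{prop:regular}
There are a jitter $W_0=F\otimes F'$, consisting of at most $\poly$
translations, and a radius $r\in[e^{-\poly},1]$ with the following
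properties.
\begin{enumerate}
\item[(i)] If $0<\eta\le1$, $G\one=\one$ and $\|G-I\|\le r\eta$, then
$GW_0$ is a jitter of the same length with total angle less than $\eta$.
\item[(ii)] $F\otimes I$ and $I\otimes F'$ are jitters of the same length
with total angle zero.
\item[(iii)] $F$ has eigenvalues
$1=\lambda_0>\dots>\lambda_{n-1}\ge1/2$ with gaps at least $1/\poly$, and
an eigenbasis with condition number at most $2$. A unit left eigenvector
$\xi$ for $\lambda_{n-1}$ satisfies $(-1)^i\xi_i\ge1/\poly$. The same holds
for $F'$, with eigenvalues $\lambda'_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Rank.} Let $\rho_\phi$ be the operator $f\mapsto f\circ\phi$ on affine
functions of the plane, and put $\widehat T_\phi=(T_\phi,\rho_\phi)$. The
product $\widehat W$ of these pairs along a chain records its matrix and
its net motion. It lies in a Lie group of dimension $d_0=N(N-1)+3$, with Lie
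algebra $\fg_N\oplus\mathfrak e$. Here $\mathfrak e$ is spanned by
$\partial_1$, $\partial_2$ and
$\partial_\theta=p_1\partial_2-p_2\partial_1$. At an oblique translation,
\eqref{eq:sampler} shows that the three partial derivatives of
$\widehat T$, multiplied on the right by $\widehat T^{-1}$, are
\begin{equation}
(Q_{t_1}\otimes I,\ \partial_1),\qquad
(I\otimes Q_{t_2},\ \partial_2),\qquad
(M\otimes Q_{t_2}-Q_{t_1}\otimes M,\ \partial_\theta).
\label{eq:variations}
\end{equation}

For a chain $w$ of oblique translations, let $V(w)$ be the range of
$(\mathrm d\widehat W)\widehat W^{-1}$, where all three parameters of every
step vary. If $ww'$ is the concatenation with product
$\widehat W\widehat W'$, then
\begin{equation}
V(ww')=V(w)+\widehat W\,V(w')\,\widehat W^{-1}.
\label{eq:concat}
\end{equation}
Let $V_j$ be the sum of the spaces $V(w)$ over such chains of length at
most $j$. Then
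$V_{j+1}=V_1+\sum_\phi\widehat T_\phi V_j\widehat T_\phi^{-1}$, with $\phi$
oblique. This increasing sequence is therefore constant from $j=d_0$ on,
and $V_{d_0}$ is invariant under these conjugations.

Put $V^0=\{Z:(Z,0)\in V_{d_0}\}$. By continuity, $V^0$ is invariant under
conjugation by $P_t\otimes I$ and by $I\otimes P_t$ separately. Subtracting
\eqref{eq:variations} at two values of $t_1$ shows that it contains
$\mathfrak q_n\otimes I$ and $\mathfrak q_n\otimes M$.
Proposition~\ref{prop:oned}, applied to the first factor and then to the
second, gives $\fg_n\otimes\gl_m\subset V^0$. Symmetrically,
$\gl_n\otimes\fg_m\subset V^0$. The sum of these two spaces is the kernel
of the tensor product of the two maps $Z\mapsto Z\one$, which is $\fg_N$.
As \eqref{eq:variations} projects onto $\mathfrak e$, we obtain
$V_{d_0}=\fg_N\oplus\mathfrak e$.

By \eqref{eq:concat}, a proper subspace $V(w)$ can thus be enlarged by
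adding at most $d_0$ steps. Some chain of length $L_0\le d_0^2$
consequently has full rank. Follow it by the opposite translations in
reverse order. The result is a loop, and it still has full rank.

\emph{Radius.} Let $\Phi$ map the parameters $(\theta_j,v_j)$ of $2L_0$
steps to the entries of $W$ outside its last column, together with the
angle and translation of the net motion. Keep the signs in the loop just
found, and regard the $2L_0$ magnitudes in its first half as variables. At
these loops, the Jacobian entries of $\Phi$ are integer polynomials of
degree at most $4L_0$. Some $d_0\times d_0$ minor is a nonzero polynomial,
of degree at most $\Delta=4L_0d_0$.

Set $K=\lceil L_0(\Delta+1)N^{C_0}/\varepsilon\rceil$, where $C_0$ is a
large absolute constant. The minor is nonzero at some point with all
coordinates in $\{1/K,\dots,(\Delta+1)/K\}$, and its modulus there is at
least $K^{-\Delta}$. Let $W_0=F\otimes F'$ be the corresponding loop. The
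horizontal magnitudes in its first half sum to some
$\tau\in[1/K,\varepsilon N^{-C_0}]$, and the vertical sum lies in the same
interval. So $W_0$ is a jitter. Deleting the vertical or the horizontal
components proves (ii).

On a parameter ball of radius $1/\poly$, no displacement changes sign and
all steps and partial compositions remain in $\cU$. The first two
derivatives of $\Phi$ are at most $\poly$ on this ball, since the
undifferentiated factors of $W$ are stochastic. The selected square
submatrix therefore has least singular value $\gamma\ge e^{-\poly}$. By the
contraction proof of the inverse function theorem, the image of the ball of
radius $\varrho$ contains a ball of radius $\gamma\varrho/2$ about the
image of its center, for every $\varrho\le e^{-\poly}$. Take
$\varrho=\eta e^{-\poly}$ and prescribe the identity as net motion. This
proves (i).

\emph{Spectrum.} Since $\|A_\pm\|\le2$, we have
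$(I-F)/\tau=-(A_++A_-)+O(\tau)$ in norm, with an absolute constant. The
matrix $-(A_++A_-)$ is the Laplacian of the path. Its eigenvectors
$\cos(\pi k(i+\frac12)/n)$ are orthogonal, and its eigenvalues
$4\sin^2(\pi k/2n)$ have gaps at least $4/n^2$. Its last unit eigenvector
is $(-1)^i\sqrt{2/n}\,\sin(\pi(i+\frac12)/n)$, whose entries have modulus
at least $n^{-3/2}$.

Integrate the resolvent over circles of radius $n^{-2}$ about these
eigenvalues. When $C_0$ is large, each circle encloses exactly one
eigenvalue of $(I-F)/\tau$, which must be real. The spectral projections
change by $O(\tau n^2)$. As $1/\poly\le\tau\le N^{-C_0}$, this gives (iii)
for $F$. The argument for $F'$ is the same.
\end{proof}

\subsection{Amplification and image reachability}

Let $(\psi_{ij})$ be the product eigenbasis of $W_0$. Its condition number
is at most $4$, and $\psi_{00}$ is constant. Scale the basis so that
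$\psi_*=\psi_{n-1,m-1}$ is a unit vector. Let $\chi$ be the coordinate
functional of $\psi_*$, with the sign chosen so that
\begin{equation}
(-1)^p\chi_p\ge1/\poly\qquad(p\in\Omega).
\label{eq:chi}
\end{equation}
Put $\cE=\ker\chi$ and $\overline\cE=\cE/\R\one$. We identify
$\overline\cE$ with $\R^d$, now with $d=N-2$, through the remaining
eigenvectors. On these modes, jitters implement every
orientation-preserving linear map.

\begin{theorem}[Arbitrary filters on $N-2$ modes]
\label{thm:filter}
Let $G$ be a linear map of $\overline\cE$ with $\det G>0$, and let
$0<\delta\le1$. Some jitter preserves $\cE$ and induces a positive multiple
of $G$. Its total angle is less than $\delta$ and its length is at most
$\poly\cdot\log(2\cond(G)/\delta)$.
\end{theorem}

\begin{proof}
Let $0<\eta\le1$ and $\Lambda=\log(2\cond(G)/\eta)$. Call a matrix
\emph{cheap} if a positive multiple of it is induced by a jitter that
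preserves $\cE$, has length at most $\poly\cdot\Lambda$, and has total
angle at most $\poly\cdot\eta$. A product of $\poly$ cheap matrices is
cheap, with a larger exponent. Exponents will be enlarged only a bounded
number of times.

Let $\mathcal D$ be the set of diagonal matrices induced by
$F^a\otimes F'^{\,b}$ with $0\le a,b\le\poly\cdot\Lambda$. They are cheap,
and their diagonal entries lie in $[e^{-\poly\cdot\Lambda},1]$. Write
$\Sigma_{\alpha\beta}(t)=I+tE_{\alpha\beta}$ for distinct indices
$\alpha,\beta$. All parameters $t$ below satisfy
$|t|\le e^{\poly\cdot\Lambda}$.

Call $\alpha=(i,j)$ and $\beta=(i',j')$ \emph{adjacent} if
$(i-i')(j-j')<0$. Every index other than the removed ones, $(0,0)$ and
$(n-1,m-1)$, is adjacent to $(0,m-1)$ or to $(n-1,0)$. These two are
adjacent to each other. The graph on the $d$ indices is therefore
connected, with diameter at most $3$.

\emph{Shears up to a diagonal factor.} Let $\alpha,\beta$ be adjacent. Let
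$J$ be induced by $F\otimes I$ if $i<i'$, and by $I\otimes F'$ if $j<j'$.
In both cases $\varrho=J_{\beta\beta}/J_{\alpha\alpha}\le1-1/\poly$. If
$J_0$ is induced by $W_0$, then
\begin{equation}
\Sigma_{\alpha\beta}(t)\,J^aJ_0
=J^a\,\bigl[\Sigma_{\alpha\beta}(t\varrho^a)J_0\bigr].
\label{eq:amplify}
\end{equation}
Choose $a\le\poly\cdot\Lambda$ with $4|t|\varrho^a\le r\eta$. Extend the
shear in brackets to $\R^\Omega$ by the same formula in the full
eigenbasis. The extension fixes $\one$ and preserves $\cE$, so
Proposition~\ref{prop:regular}(i) shows that the bracket is cheap. Thus
$\Sigma_{\alpha\beta}(t)D$ is cheap for some $D\in\mathcal D$.

\emph{A cyclic permutation.} Apply this three times, choosing the
parameters successively, to obtain cheap matrices
\[
\Sigma_{\alpha\beta}(1)D_1,\qquad
\bigl(D_1^{-1}\Sigma_{\beta\alpha}(-1)D_1\bigr)D_2,\qquad
\bigl((D_1D_2)^{-1}\Sigma_{\alpha\beta}(1)D_1D_2\bigr)D_3 .
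\]
Their product is
$\Sigma_{\alpha\beta}(1)\Sigma_{\beta\alpha}(-1)\Sigma_{\alpha\beta}(1)
D_1D_2D_3$, a monomial matrix whose permutation exchanges $\alpha$ and
$\beta$. Multiply these matrices over the edges of a spanning tree. Each
transposition merges two cycles, so we obtain a cheap monomial matrix $\Pi$
whose permutation is a $d$-cycle.

\emph{Removing the diagonal factor.} For $D\in\mathcal D$, the matrix
$(\Pi D)^{2d}$ is a positive scalar. Hence $D^{-1}$ is a positive multiple
of $(\Pi D)^{2d-1}\Pi$ and is cheap. It follows that
$\Sigma_{\alpha\beta}(t)$ itself is cheap for adjacent indices. For
distinct $\alpha,\beta,\gamma$, the group commutator of
$\Sigma_{\alpha\gamma}(t)$ and $\Sigma_{\gamma\beta}(1)$ is
$\Sigma_{\alpha\beta}(t)$. Two uses of this identity cover all pairs of
indices.

\emph{Factoring $G$.} Scale $G$ to have determinant one, and take a
singular value decomposition with both orthogonal factors in $SO(d)$. Each
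of these is a product of $O(d^2)$ coordinate-plane rotations through angles
$|\vartheta|\le\pi/2$. Such a rotation is a product of three shears, with
parameters $-\tan(\vartheta/2)$, $\sin\vartheta$, $-\tan(\vartheta/2)$. The
diagonal factor is a product of $d-1$ blocks $\diag(t,1/t)$ with
$|\log t|\le d\log\cond G$. Each block equals $w(t)w(-1)$, where
$w(t)=\Sigma_{\alpha\beta}(t)\Sigma_{\beta\alpha}(-1/t)
\Sigma_{\alpha\beta}(t)$. So $G$ is cheap. Finally take
$\eta=\delta/\poly$.
\end{proof}

It remains to move arbitrary images into $\cE$. For a family of images that
is linearly independent modulo constants, define its condition number as
that of the matrix whose columns are the mean-centered images. For a single
nonconstant image it equals $1$.

\begin{theorem}[Universality outside one pixel]
\label{thm:main}
Let $p_*\in\Omega$, $0<\delta\le1$ and $1\le k\le N-3$. Let
$x_1,\dots,x_k\in\R^\Omega$ and
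$y_1,\dots,y_k\in\R^{\Omega\setminus\{p_*\}}$ be two families, each
linearly independent modulo constants and with condition number at most
$\kappa$. There are a jitter $W$, a gain $c>0$ and offsets $b_i$ such that
\begin{equation}
\boxed{(Wx_i)_p=c\,(y_i)_p+b_i\qquad(p\ne p_*,\ 1\le i\le k).}
\label{eq:main}
\end{equation}
The total angle is less than $\delta$. The length is at most
$(N/\varepsilon)^C\log(2\kappa/\delta)$, with $C$ absolute.
\end{theorem}

\begin{proof}
Put $\eta=\delta/4$. Choose a unit functional $\omega$ that vanishes on
$\one$ and on all $W_0x_i$, with $\omega(\psi_*)\ge0$. Let $z$ be the unit
vector with $\omega(z)=1$. Set $s=r\eta/8$ and $G_1=(I+sz\chi)^{-1}$. Since
$\chi(\one)=0$ and $\|\chi\|\le4$, Proposition~\ref{prop:regular}(i) shows
that $G_1W_0$ is a jitter. The functional
$\omega_1=\omega G_1^{-1}=\omega+s\chi$ vanishes on $\one$ and on all
$G_1W_0x_i$, and $\omega_1(\psi_*)\ge s$.

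The eigenvalue $\lambda_*$ of $W_0$ at $\psi_*$ is at most $1-1/\poly$
times each of the others. Hence
\[
\omega_2=\frac{\lambda_*^a\,\omega_1W_0^{-a}}{\omega_1(\psi_*)}
\qquad\text{satisfies}\qquad
\|\omega_2-\chi\|\le O(s^{-1})(1-1/\poly)^a .
\]
This is at most $r\eta$ for some $1\le a\le\poly\cdot\log(2/\delta)$. The
matrix $G_2=I+\psi_*(\omega_2-\chi)$ fixes $\one$ and satisfies
$\chi G_2=\omega_2$. Therefore
\[
W_1=(G_2W_0)\,W_0^{a-1}\,(G_1W_0)
\]
is a jitter of total angle less than $\delta/2$, and $\chi(W_1x_i)=0$ for
every $i$.

By \eqref{eq:chi}, each $y_i$ has a unique extension
$\widehat y_i\in\cE$. The extension map preserves constants and has
condition number at most $\poly$. Together with \eqref{eq:inverse}, this
shows that $(W_1x_i)$ and $(\widehat y_i)$ are independent families in
$\overline\cE$ whose condition numbers have logarithms at most
$\poly\cdot\log(2\kappa/\delta)$. Complete each family to a basis by
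orthogonal vectors whose length is its largest singular value. This leaves
the condition numbers unchanged. Since $k<d$, we can give the two bases the
same orientation.

Apply Theorem~\ref{thm:filter}, with angle $\delta/2$, to the map between
these bases. Composing the resulting jitter with $W_1$ gives
\begin{equation}
Wx_i=c\,\widehat y_i+b_i\one\qquad\text{on all of }\Omega,
\label{eq:extended}
\end{equation}
with the stated angle and length.
\end{proof}

For example, one jitter of a $32\times32$ grid can permute any $1021$
independent images in any prescribed way, up to gain, offsets and one
pixel. Color images are covered by treating their channels as separate
images, each with its own offset. Since $W\one=\one$, brightness and
contrast adjustments commute with every step. They may be made once at the
end, or by standardizing after each resampling.

\section{The checkerboard obstruction}

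\subsection{Signs of the inverse sampler}

Call $x$ a \emph{checkerboard} if, for some level $b$, the numbers
$(-1)^p(x_p-b)$ are all positive or all negative. For translations, the
next theorem is the classical sign rule for inverses of totally nonnegative
matrices \cite{karlin1968}. For rotations, the mixed bilinear weight enters
with the unfavorable sign. Rigidity compensates for it.

\begin{theorem}[Checkerboards are never created]
\label{thm:checker}
Every chain satisfies $(-1)^p(-1)^q(W^{-1})_{pq}\ge0$ for all
$p,q\in\Omega$. In particular, if $Wx$ is a checkerboard, then so is $x$.
\end{theorem}

\begin{proof}
The sign pattern is preserved under products, so consider one step. By
continuity we may assume that $\sin\theta\ne0$ and that no component of any
$h(p)$ vanishes. Suppose $(-1)^p(T_\phi x)_p\ge0$ for all $p$. We must show
that $u_p=(-1)^px_p$ is nonnegative. Set $u=0$ outside $\Omega$.

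Let $\sigma_p,\tau_p$ be the signs of $h_1(p),h_2(p)$. Put
$a_p=|h_1(p)|/(1-|h_1(p)|)$ if $p+\sigma_pe_1\in\Omega$, and $a_p=0$
otherwise. Define $b_p$ in the same way from $h_2(p)$ and $p+\tau_pe_2$.
Both lie in $[0,1/3]$. By \eqref{eq:sampler}, the hypothesis reads
\begin{equation}
f_p:=u_p-a_pu_{p+\sigma_pe_1}-b_pu_{p+\tau_pe_2}
+a_pb_pu_{p+\sigma_pe_1+\tau_pe_2}\ge0 .
\label{eq:f}
\end{equation}
Call $p$ \emph{vertical} if $\sigma_p\tau_p\sin\theta>0$ and
\emph{horizontal} otherwise, and define
\[
z_p=\begin{cases}
u_p-b_pu_{p+\tau_pe_2},&p\text{ vertical},\\
u_p-a_pu_{p+\sigma_pe_1},&p\text{ horizontal}.
\end{cases}
\]
Let $\mu,\nu\ge0$ be the least numbers with $u\ge-\mu$ and $z\ge-\nu$. The
definition of $z$ gives $\mu\le\nu+\mu/3$. Consequently,
\begin{equation}
z_q+\gamma u_{q'}\ge-\tfrac32\nu
\qquad(q\in\Omega,\ q'\in\mathbb Z^2,\ 0\le\gamma\le1/3).
\label{eq:lower}
\end{equation}
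We claim that $z_p\ge-\nu/2$ for every $p$. This forces $\nu=0$ and then
$\mu=0$.

Exchanging the axes reverses $\theta$ and exchanges the two types, so let
$p$ be vertical. Write $\sigma=\sigma_p$, $\tau=\tau_p$, $q=p+\sigma e_1$,
$p'=p+\tau e_2$ and $q'=q+\tau e_2$. By \eqref{eq:f},
\[
z_p\ge a_pw,\qquad w=u_q-b_pu_{q'} .
\]
If $q\notin\Omega$, then $a_p=0$ and the claim holds. Otherwise it suffices
to prove $w\ge-3\nu/2$. Rigidity gives
$\tau h_2(q)=|h_2(p)|+|\sin\theta|$. Hence $\tau_q=\tau$ and $b_q\ge b_p$,
both being zero if $q'\notin\Omega$.

If $\sigma_q=\sigma$, then $q$ is vertical and $w=z_q+(b_q-b_p)u_{q'}$, so
\eqref{eq:lower} applies. If $\sigma_q=-\sigma$, then \eqref{eq:f} at $q$
gives
\begin{equation}
w=f_q+a_qz_p+(b_q-b_p)(u_{q'}-a_qu_{p'}).
\label{eq:flip}
\end{equation}
The last term vanishes if $q'\notin\Omega$. If $q'\in\Omega$, then
\[
\sigma h_1(q')=-|h_1(q)|-|\sin\theta|,\qquad
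\tau h_2(q')=|h_2(p)|+|\sin\theta|+\cos\theta-1>0 .
\]
Thus $q'$ is horizontal and $a_{q'}\ge a_q$, so
$u_{q'}-a_qu_{p'}=z_{q'}+(a_{q'}-a_q)u_{p'}\ge-3\nu/2$. In either case
\eqref{eq:flip} gives $w\ge-\nu/3-\nu/2$, which proves the claim.

The last assertion follows from $x-b\one=W^{-1}(Wx-b\one)$, since no row of
$W^{-1}$ vanishes.
\end{proof}

\begin{corollary}[Sharpness of Theorem~\ref{thm:main}]
\label{cor:sharp}
The following statements hold for arbitrary chains.
\begin{enumerate}
\item[(i)] The exceptional pixel cannot be removed. If $x$ is not a
checkerboard, no checkerboard is a limit of images $(Wx-b\one)/c$.
\item[(ii)] The conclusion \eqref{eq:main} fails for some independent
families of size $k=N-2$.
\item[(iii)] Some rotation is necessary. Let $R_\Omega$ be the
half-diagonal of the grid. If $x_p$ depends only on $p_1$, then
$|(Wx)_p-(Wx)_q|\le3R_\Omega\Theta\osc x$ whenever $p_1=q_1$.
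\end{enumerate}
\end{corollary}

\begin{proof}
Checkerboards form an open set, so (i) follows from
Theorem~\ref{thm:checker}.

For (ii), consider the map $x\mapsto Wx$ from $\overline\cE$ to
$\R^{\Omega\setminus\{p_*\}}/\R\one$. If $x\in\cE$ and
$Wx=b\one+te_{p_*}$, then $t\chi(W^{-1}e_{p_*})=0$.
Theorem~\ref{thm:checker} and \eqref{eq:chi} give
$\chi(W^{-1}e_{p_*})\ne0$, so $t=0$ and $x$ is constant. The map is
therefore an isomorphism for every chain. By connectedness, its orientation
is the one it has at $W=I$. Now let $(x_i)$ represent a basis of
$\overline\cE$, and take as targets the restrictions of
$-x_1,x_2,\dots,x_{N-2}$.

For (iii), replace each step by the translation through $h(o)$. This moves
each sampling point by at most $\sqrt2R_\Omega|\theta|$ in the $\ell^1$
norm. The interpolant of an image is Lipschitz in that norm, with constant
at most the oscillation of the image. Steps increase neither oscillations
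nor maximum norms. Telescoping shows that $Wx$ changes by at most
$\sqrt2R_\Omega\Theta\osc x$ at each pixel. The output of the translations
depends only on $p_1$, and the bound follows.
\end{proof}

\subsection{Reachability on the whole grid}

Let $\cY$ be the set of \emph{universally reachable} images: those $y$ such
that, for every nonconstant $x$, some loop satisfies $Wx=cy+b\one$ with
$c>0$. Define the convex cone
\[
\cK=\{y:\chi(W^{-1}y)>0\text{ for every chain }W\}.
\]
The \emph{corner sums} of $y$ are the sums of $(-1)^py_p$ over the four
$2\times2$ corner blocks of the grid.

\begin{theorem}[Universally reachable images]
\label{thm:frame}
The nonconstant images are the disjoint union of $\cY$, $\cK$ and $-\cK$.
The set $\cY$ is open, and every step maps it into itself. All
checkerboards lie in $\cK\cup-\cK$. Every image with one positive and one
negative corner sum lies in $\cY$.
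\end{theorem}

\begin{proof}
The three sets contain no constant image and are unchanged by positive
gains and by offsets. If $Wx\in\pm\cK$, then $x\in\pm\cK$, because
$W_1^{-1}x=(WW_1)^{-1}Wx$. Since $\cE$ contains nonconstant images and
misses $\pm\cK$, the three sets are disjoint.

Let $y\notin\cK\cup-\cK$ be nonconstant. By connectedness, $W^{-1}y\in\cE$
for some chain $W$. As $\cU$ is a neighborhood of the identity in a
connected group, some chain $W'$ has net motion inverse to that of $W$.
Given a nonconstant $x$, equation \eqref{eq:extended} with $k=1$ supplies a
jitter $W''$ such that $W''W'x=cW^{-1}y+b\one$. The loop $WW''W'$ sends $x$
to $cy+b\one$, so $y\in\cY$. This proves the partition, and with it the
invariance of $\cY$.

For openness, let $y\in\cY$ and take a nonconstant $x\in\cE$. Choose a loop
with $WW_0x=cy+b\one$. The images $WGW_0x$, with $G$ as in
Proposition~\ref{prop:regular}(i), fill a neighborhood of $cy+b\one$. They
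lie in $\cY$ because $x$ does.

The assertion on checkerboards follows from Theorem~\ref{thm:checker} and
\eqref{eq:chi}. Finally, fix $0<t<\varepsilon$. In the difference
coordinates of Proposition~\ref{prop:oned},
\[
P_t^{-a}=(1-t)^{-a}\sum_{j=0}^{n-2}\binom{-a}{j}
\Bigl(\frac t{1-t}\Bigr)^jY^j .
\]
The last term dominates as $a\to\infty$, and $Y^{n-2}$ sends $f$ to
$(f_{n-1}-f_{n-2})(\one-e_0)$ modulo constants. Since
$\xi^\top(\one-e_0)=-\xi_0<0$, positive multiples of $\xi^\top P_t^{-a}$
converge to $f\mapsto(-1)^{n-1}(f_{n-1}-f_{n-2})$. For $t<0$ the same
argument gives $f\mapsto f_0-f_1$. Taking tensor products shows that each
corner sum is a limit of positive multiples of functionals $\chi W^{-1}$.
All four sums are therefore nonnegative on $\cK$ and nonpositive on $-\cK$.
\end{proof}

When $n,m\ge3$, each corner pixel enters only one corner sum. Any picture
with a flat corner block thus becomes universally reachable after an
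arbitrarily small change of at most two pixels.

\section{Decision consequences}

Suppose a classifier first standardizes its input to
$\st(x)=(x-\bar x\one)/\|x-\bar x\one\|$, where $\bar x$ is the mean. By
Theorem~\ref{thm:frame}, a loop can change its output at any nonconstant
image into its output at any chosen $y\in\cY$. The motions need not even be
chosen adversarially.

\begin{corollary}[Iterated random augmentation]
\label{cor:random}
Let $\phi_1,\phi_2,\dots$ be independent steps with a common law that
charges every nonempty open subset of $\cU$. Let $x_0$ be nonconstant and
$x_j=T_{\phi_j}x_{j-1}$. Almost surely, the set of limit points of
$\st(x_j)$ is exactly the closure of $\st(\cY)$.
\end{corollary}

\begin{proof}
The standardized images form a compact sphere, on which $\st(x_j)$ is a
Markov chain. Let $O$ be an open subset of the sphere that meets
$\st(\cY)$. Every point is sent into $O$ by some chain. By continuity, a
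neighborhood of that point is sent into $O$ by a set of chains of positive
probability. Compactness gives $L$ and $\pi_0>0$ such that, from any state,
$O$ is visited within $L$ steps with probability at least $\pi_0$. So $O$
is almost surely visited infinitely often. Apply this to a countable base.
In particular the process enters $\cY$, and by Theorem~\ref{thm:frame} it
never leaves.
\end{proof}

Our last statement requires neither standardization nor any regularity of
the classifier.

\begin{corollary}[No exact invariants]
\label{cor:invariant}
Let $f$ be any function on the nonconstant images in $[0,1]^\Omega$. If
$f(Wx)=f(x)$ for every such image and every jitter, then $f$ is constant.
\end{corollary}

\begin{proof}
If $x'$ is close enough to $x$, some $G$ as in
Proposition~\ref{prop:regular}(i) satisfies $GW_0x'=W_0x$. Then
$f(x')=f(GW_0x')=f(W_0x)=f(x)$. Thus $f$ is locally constant. Its domain, a
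cube of dimension at least $4$ with a diagonal removed, is connected.
\end{proof}

The hypothesis holds if $f$ is invariant under every step. By induction, it
also holds if $f(T_\phi T_{\phi'}x)=f(T_{\phi'\circ\phi}x)$ for all images
and rigid motions. Fischer, Baader and Vechev \cite{fischer2020} call an
identity of this type interpolation invariance, and require it at a given
image. Corollary~\ref{cor:invariant} shows that, for rigid motions, no
useful classifier has it at every image.

\section{Discussion}

\resultlead{The orbit of an implemented motion}
Exact rigid motions move an image inside a three-parameter family. Their
bilinear implementations, followed by brightness and contrast correction,
reach every nonconstant picture outside two convex cones. If one pixel is
left free, polynomially many steps suffice, with arbitrarily little
displacement and rotation. With no rotation at all, vertical stripes remain
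vertical stripes forever.

\resultlead{Consequences for decisions}
The requirement that a small implemented motion preserve the label cannot
be imposed at all images. Invariance must be restricted to a set of inputs,
or hold only approximately. Likewise, bounds on the step size, the
accumulated displacement and the total angle do not make a composition
label-preserving for a standardizing classifier. The number of resamplings
or the loss of contrast must also be controlled.

\resultlead{Scope}
All statements assume exact arithmetic, and no experiments are reported.
The exponent $C$ is large and has not been optimized. For one image,
\eqref{eq:inverse} and \eqref{eq:extended} guarantee only a gain
$c\ge8^{-L}\osc x/(\poly\cdot\osc y)$, and Corollary~\ref{cor:sharp}(iii)
shows that the gain must in general vanish with the total angle. Pipelines
that round to eight bits are therefore not covered. The obstruction is
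proved for steps below a quarter of a pixel, and $\cK$ is described by
infinitely many inequalities. We do not treat other kernels or padding
rules. Finally, the construction uses rotation and translation inside the
same resampling. Whether pure translations and rotations about the image
center already suffice remains open.

\end{document}
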